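# Non-Stationary PCA in Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the drifting spiked covariance model of Bienstock, Shukla and Yun when the noise covariance is constant in time but otherwise arbitrary and unknown. A subspace that stays still cannot be told apart from such noise. We ask how far it must move to become recoverable, and find a sharp threshold at 45°. If every fixed line is at some time more than 45° away from the subspace, by a fixed margin, the minimax error has the same order as for white noise. If only a smaller angle is guaranteed, the error is constant however long the stream. We then show that motion cannot be exploited in small memory. Even when the offline error is an arbitrarily small constant, every one-pass algorithm with $o(p^2)$ bits has error bounded below by an absolute constant, where $p$ is the dimension.

## 1 Introduction

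Bienstock, Shukla and Yun (2019) study observations $x_t=A_tz_t+w_t\in\mathbb R^p$. The rank-$k$ matrix $A_tA_t^\top$ has nonzero eigenvalues at least $\delta$ and changes by at most $\gamma$ per step, and the goal is to recover the column space of $A_T$. Their noise has covariance $\sigma^2I$, so the target is a leading eigenspace and drift is purely a cost. For $\delta\le\sigma^2$, the error of the best algorithm levels off at order

$$\varepsilon=\Big(\frac{\gamma}{\delta}\cdot\frac{p\sigma^4}{\delta^2}\Big)^{1/3}.$$

In a sensor network the background is often correlated and stronger than the signal. Suppose that all we know about its covariance $\Sigma$ is that it is constant and $\Sigma\preceq\sigma^2I$. The leading eigenvectors may then have nothing to do with $A_T$. The only thing that distinguishes the signal is that it moves. We ask how much motion is enough, and whether a streaming algorithm can use it.

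### 1.1 Our Contributions

- **A threshold at 45°.** Suppose every fixed line makes an angle of at least $\alpha$ with the subspace at some time. For $\alpha>45^\circ$ the minimax error is $\Theta(\varepsilon)$, with constants independent of $k$ (Theorems 2.1 and 3.1). The $p(p+1)/2$ unknown noise parameters cost only a constant factor. For $\alpha<45^\circ$ the minimax error is at least $1/2$, however slow the drift and however long the stream (Theorem 2.1).

- **A polynomial-time algorithm.** For $k=1$, a semidefinite program attains the optimal rate at every angle above the threshold. For general $k$ it attains $O(k\varepsilon)$ under a rank-$k$ form of the condition, whose threshold is also sharp. A refinement gives $O(\varepsilon)$ once $k\varepsilon$ is small (Theorem 3.2).

- **Price of streaming.** An algorithm with at most $c\,\varepsilon^6p^2/\log(1/\varepsilon)$ bits has constant error, for any $\alpha<90^\circ$ and at every sufficiently large horizon (Theorem 2.2). This holds even if it is told the initial subspace and may initialize its memory with any function of $\Sigma$.

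### 1.2 Comparison with existing work

The closest guarantees for this drift model are those of Bienstock, Jeong, Shukla and Yun (2022). For white noise they prove the lower bound $\Omega(\varepsilon)$. When the signal eigenvalues are comparable to $\sigma^2$, they show that the noisy power method attains it up to logarithms while storing $O(pk)$ numbers. We obtain that rate without knowing the noise, and prove that near-linear memory then becomes impossible. Narayanamurthy and Vaswani (2020) allow non-isotropic noise in subspace tracking. They note that averaging does not remove it, and suggest whitening when its covariance is available.

The idea of cancelling an invariant noise covariance by subtracting two covariance matrices is due to Paulraj and Kailath (1986), in array processing. Our program adapts minimum trace factor analysis, which separates one matrix into diagonal and low-rank parts. Saunderson et al. (2012) prove a sharp coherence threshold of $1/2$ for that method. In our setting the nuisance matrix has no structure, and the condition concerns the motion. We know of no earlier threshold, minimax rate or memory bound for this problem.

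### 1.3 Other Related Work

Other ways to separate signal from noise assume diagonal noise (Zhang et al. (2022)) or a signal-free sample (Abid et al. (2018)). Pham and Cardoso (2001) use changing variances to identify fixed directions. Shi and Al Kontar (2024) separate shared and individual low-rank components that are mutually orthogonal, under a bound on an average of projectors that is related to our condition.

Memory–sample tradeoffs for stationary problems appear in Dagan and Shamir (2018), Garg et al. (2026) and Pensia et al. (2026). Our memory bound does not weaken as the stream grows. Its proof uses the van Trees argument (Gill and Levit (1995)) together with bounds on the Fisher information of a short message. Barnes et al. (2020) use that combination in distributed estimation, and Wu et al. (2026) use it in streaming mean estimation.

### 1.4 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $s_k$ for the $k$-th singular value. For an orthogonal projector $P$, let $P^\perp=I-P$. The distance between $k$-dimensional column spaces with projectors $P,Q$ is $d=\|P-Q\|=\|P^\perp Q\|$. Constants $c,C$ are absolute, and $c_\omega,C_\omega$ depend only on $\omega$.

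The observations are

$$x_t=A_tz_t+w_t,\qquad z_t\sim\mathcal N(0,I_k),\qquad w_t\sim\mathcal N(0,\Sigma),\qquad t=1,\dots,T,$$

with all $z_t,w_t$ independent. With $L_t=A_tA_t^\top$, we require

$$s_k(L_t)\ge\delta,\qquad \|L_t-L_{t-1}\|\le\gamma,\qquad 0\preceq\Sigma\preceq\sigma^2I. \tag{1}$$

There is no upper bound on $\|L_t\|$. Throughout, we assume $\delta\le\sigma^2$ and $0<\varepsilon\le c$, and we rescale so that $\sigma=1$. Thus $\varepsilon^3=p\gamma/\delta^3$.

Let $P_t$ project onto the column space of $A_t$. We measure how confined the path is by

$$\omega_r=\max\Big\{\min_t\operatorname{tr}(\Gamma P_t):\ \Gamma\succeq0,\ \operatorname{tr}\Gamma=1,\ \operatorname{rank}\Gamma\le r\Big\}.$$

The angle condition of Section 1.1 says exactly that $\omega_1\le\cos^2\alpha$. For any times $t_1,\dots,t_m$,

$$\omega_1\le\omega_k\le\Big\|\frac1m\sum_iP_{t_i}\Big\|. \tag{2}$$

The minimax risk is $\mathcal R(\omega)=\inf_{\hat U}\sup\mathbb E\,d(\hat U,A_T)$, where the supremum is over instances satisfying (1) and $\omega_1\le\omega$.

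A *$b$-bit algorithm* keeps a state in $\{0,1\}^b$ between observations and computes its output from the final state. Its updates may be arbitrary measurable maps that depend on time and on random coins.

## 2 Lower Bounds

All instances in this section satisfy the stronger condition $\omega_k\le\omega$.

**Theorem 2.1 (Statistical limits).**

*(a) If $0<\omega<1$, $p\ge C_\omega k$ and $T\ge C_\omega\delta/\gamma$, then $\mathcal R(\omega)\ge c\varepsilon$.*

*(b) If $1/2<\omega<1$, $p\ge2k$ and $T\ge4+3\delta/((2\omega-1)\gamma)$, then $\mathcal R(\omega)\ge1/2$.*

**Proof.** Part (a) adapts the white-noise argument and is proved in Appendix A.2. For (b), work in the first $2k$ coordinates and consider the hyperbolic rotations

$$A(s)=\sqrt\delta\begin{bmatrix}\cosh s\,I_k\\ \sinh s\,I_k\end{bmatrix},\qquad A'(s)=\sqrt\delta\begin{bmatrix}\sinh s\,I_k\\ \cosh s\,I_k\end{bmatrix}.$$

Let $\Pi_1,\Pi_2$ project onto the two groups of $k$ coordinates. For every $s$,

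$$A(s)A(s)^\top+\delta\Pi_2=A'(s)A'(s)^\top+\delta\Pi_1.$$

With noise covariances $\delta\Pi_2$ and $\delta\Pi_1$, the two models therefore generate the same law.

Choose $s_0>0$ with $\cosh2s_0=1/(2\omega-1)$. Let $s$ travel $-s_0\to0\to s_0\to0$ and then rest. Both signal matrices have nonzero eigenvalues $\delta\cosh 2s\ge\delta$ and derivatives of norm $\delta e^{2|s|}$. Each leg thus has length at most $\delta/(2\omega-1)$, and the route fits in $T$ steps.

In either model, the average of the projectors at $\pm s_0$ has norm $\cosh^2s_0/\cosh2s_0=\omega$, so (2) applies. The terminal subspaces are at distance one, and the triangle inequality finishes the proof. ∎

For $k\ge2$ the threshold persists even if $L_t=\delta P_t$ for all $t$. Take

$$A_t=\sqrt\delta\begin{bmatrix}\sqrt\omega\,I_k\\ \sqrt{1-\omega}\,O_t\end{bmatrix},\qquad A_t'=\sqrt\delta\begin{bmatrix}\sqrt{1-\omega}\,I_k\\ \sqrt\omega\,O_t\end{bmatrix},$$

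where $O_t\in SO(k)$ slowly visits the diagonal sign matrices of determinant one. These matrices average to zero, so $\omega_k\le\omega$. The difference $P_t-P_t'=(2\omega-1)(\Pi_1-\Pi_2)$ is constant, so the risk is at least $\omega-1/2$ for all large $T$.

**Theorem 2.2 (Memory).** *Let $0<\omega<1$, $\varepsilon\le c_\omega$, $p\ge C_\omega k$ and $T\ge C\varepsilon^{-3}\log(1/\varepsilon)\,\delta/\gamma$. For every $b$-bit algorithm with*

$$1\le b\le \frac{c\,\varepsilon^6p^2}{\log(1/\varepsilon)},$$

*there is an instance satisfying (1), $\omega_k\le\omega$, $\Sigma\succeq I/3$ and $\|L_t\|\le16\delta$ on which $\mathbb E\,d(\hat U,A_T)\ge c$.*

Informally, a small memory can follow how the covariance changes on the few directions it holds. That reveals the displacement of the spike, but not its position. We construct a path on which an error in position grows exponentially while leaving those measurements almost unchanged.

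**The prior.** Take $k=1$, and set

$$h=\varepsilon^3/64,\quad \rho=\sqrt{1-h^2},\quad \tau=\lceil p/\delta^2\rceil,\quad J=\lceil4h^{-2}\log(1/h)\rceil,\quad H=J\tau.$$

Then $\rho^J\le h^2$ and $Jh^4\le1$. Fix a unit vector $v_0$, and let

$$v_j=\rho v_{j-1}+hg_j,\qquad g_1,\dots,g_J\ \text{i.i.d.}\ \mathcal N(0,I/p).$$

Put $u_t=v_0$ until time $T-H$. Divide the remaining times into $J$ segments of length $\tau$. During segment $j$, let $u_t$ move linearly from $v_{j-1}$ to $v_j$. Set $A_t=2\sqrt\delta\,u_t$ and $v=v_J$.

Independently of $g=(g_j)$, draw $K=\Sigma^{-1}$ from the density proportional to

$$\det(K-I)^p\det(3I-K)^p\quad\text{on}\quad I\prec K\prec3I. \tag{3}$$

**The score.** Since we bound a Bayes risk, we may fix the algorithm's coins. Let $\hat u$ be its output, and put

$$y=(I-\hat u\hat u^\top)v,\qquad C_t=\Sigma+L_t,\qquad N_t=C_t^{-1}x_tx_t^\top C_t^{-1}-C_t^{-1}.$$

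Sums over $t$ run over the last $H$ times, and $j(t)$ denotes the segment containing $t$. Define

$$n_j=v-\rho^{J-j}v_j=h\sum_{i>j}\rho^{J-i}g_i.$$

This vector has covariance at most $I/p$ and is independent of everything that has happened by the end of segment $j$.

Let $\kappa=(1-\rho^{2J})^{-1}\le2$. Shifting every $g_j$ by $\kappa h\rho^{J-j}f$ shifts $v_j$ by $\kappa\rho^{J-j}(1-\rho^{2j})f$. In particular it shifts $v$ by $f$. It shifts $u_t$ by $\phi_tf$, where $\phi_t$ interpolates these coefficients.

Integrate by parts along this shift with the observations held fixed, and sum over the coordinate vectors $f$. The divergence of $y$ is $p-1$, and all terms have finite moments. We obtain the van Trees identity

$$p-1=\mathbb E\Big\langle y,\ p\kappa n_0-4\delta\sum_t\phi_tN_tu_t\Big\rangle. \tag{4}$$

The key step is the decomposition

$$\phi_tu_t=r_t-n_{j(t)}+v,\qquad r_t:=\phi_tu_t-\rho^{J-j(t)}v_{j(t)}. \tag{5}$$

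**Lemma 2.1 (Bound on the score).** *Let $\beta=(\mathbb E|y|^2)^{1/2}$ and $p\ge3$. Then*

1. $|\mathbb E\langle y,\sum_tN_tr_t\rangle|\le C\beta\sqrt{p\tau}$;
2. $|\mathbb E\langle y,\sum_tN_tn_{j(t)}\rangle|\le C\beta\sqrt{Hb/p}$;
3. $|\mathbb E\langle y,\sum_tN_tv\rangle|\le C\beta\big(\sqrt{p\tau}+\sqrt{Hb/p}\big)$.

**Proof sketch.** The vectors $r_t$ are small. The vector $n_j$ is drawn after segment $j$ has been compressed, so it picks up only a $1/p$ fraction of the information retained. The last term does not vary with time, so it has the same effect as a change in $\Sigma$. The full proof is in Appendix A.3.

**Proof of Theorem 2.2.** The hypotheses give $Jb\le Cp^2$ and $\delta^2\tau\le2p$. By (4), (5) and Lemma 2.1, $p-1\le C\beta p$, so $\beta\ge c$. Since $|y|=|v|\,d(\hat u,A_T)$ and $\mathbb E|v|^4\le3$, Cauchy–Schwarz gives $\beta^4\le3\,\mathbb E\,d(\hat u,A_T)$.

Appendix A.4 shows that the random instance violates the stated constraints with a probability that is arbitrarily small when $c_\omega$ is small. The loss is at most one, so some valid instance has risk at least $c$. The same appendix reduces general $k$ to $k=1$. ∎

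The vector $v_0$ is known to the algorithm, and the proof allows the state at time $T-H$ to be any $b$-bit function of $\Sigma$. This gives the stronger claim in Section 1.1.

## 3 Non-Stationary PCA in Unknown Noise

Let $B=\lceil p/(\delta\varepsilon)^2\rceil$, so that $\gamma B\le2\delta\varepsilon$. If $\omega_1\le1/2$, then some $t$ has $1/\sqrt2\le\|P_t^\perp P_T\|\le\gamma T/\delta$, and hence $T\ge B$. We can therefore cut the stream into blocks of lengths between $B$ and $2B$. Let $\hat C_l$ be the average of $x_tx_t^\top$ over block $l$. Put $\xi=C_0\delta\varepsilon$, where $C_0$ is a large absolute constant.

**Algorithm 1** Minimum trace background removal

1. **Input:** the block covariances $\hat C_l$, the tolerance $\xi$ and the rank $k$.
2. Minimize $\sum_l\operatorname{tr}X_l$ over symmetric $S$ and $X_l\succeq0$, subject to $\|\hat C_l-S-X_l\|\le\xi$ for all $l$.
3. **Output:** the top $k$ eigenvectors of $\hat C_{\rm last}-S$.

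Old blocks carry little direct information about $A_T$. Their role here is to determine $\Sigma$.

**Lemma 3.1 (Block covariances).** *Let $B\le T\le e^p$. With probability at least $1-e^{-p}$, the following hold for every block $l$ and every time $t$ in it:*

- **B.1** $\hat C_l=\Sigma+\tilde L_l+E_l$, *where $\tilde L_l\succeq0$ has rank $k$, $s_k(\tilde L_l)\ge\delta/2$ and $\|E_l\|\le\xi$;*
- **B.2** $P_t^\perp(\hat C_l-\Sigma)P_t^\perp\preceq\xi I$;
- **B.3** $d(\tilde L_l,A_t)\le4\xi/\delta$.

**Theorem 3.1 (Recovery beyond 45°).** *Let $\omega<1/2$ and $T\le e^p$. For every $k$,*

$$\mathcal R(\omega)\le\frac{C\varepsilon}{1-2\omega}.$$

**Theorem 3.2 (Polynomial time).** *Let $\omega_k\le\omega<1/2$ and $T\le e^p$. With probability at least $1-e^{-p}$, Algorithm 1 has error at most $Ck\varepsilon/(1-2\omega)$. If also $k\varepsilon\le c(1-2\omega)^2$, then $\lceil\log_2k\rceil$ further semidefinite programs reduce the error to $C\varepsilon/(1-2\omega)$.*

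**Proof sketch.** Any estimate with $S\preceq\hat C_l+\xi I$ for all $l$ can exceed $\Sigma$ only slightly on the complement of each signal subspace. The next two lemmas turn this into a bound on $\|S-\Sigma\|$. The full proofs are in Appendices A.6 and A.7.

**Lemma 3.2 (Cone inequality).** *Let $D$ be symmetric with $\|D\|=\lambda_{\max}(D)$. Suppose $P_t^\perp DP_t^\perp\preceq\nu I$ for a family of projectors with $\omega_1\le\omega<1/2$. Then $\|D\|\le\nu/(1-2\omega)$.*

**Proof.** Let $e$ be a top unit eigenvector, so that $D\succeq\|D\|(2ee^\top-I)$. Choose $t$ with $x:=|P_t^\perp e|^2\ge1-\omega$. Testing on $P_t^\perp e$ gives $\|D\|(2x^2-x)\le\nu x$. ∎

**Lemma 3.3 (Trace inequality).** *Let $D$ be symmetric, with $\operatorname{tr}D\ge0$ and at most $k$ positive eigenvalues. Suppose $\nu\ge0$ and $P_t^\perp DP_t^\perp\preceq\nu I$ for a family of projectors with $\omega_k\le\omega<1/2$. Then $\|D\|\le2k\nu/(1-2\omega)$.*

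**Corollary 3.1 (Phase transition).** *Fix $\omega\in(0,1)\setminus\{1/2\}$. If $p\ge C_\omega k$ and $C_\omega\delta/\gamma\le T\le e^p$, then $\mathcal R(\omega)=\Theta_\omega(\varepsilon)$ for $\omega<1/2$, and $\mathcal R(\omega)\ge1/2$ for $\omega>1/2$.*

Algorithm 1 need not store every block in full. It can keep $\hat C_1$ and the best rank-$2k$ approximation of each $\hat C_l-\hat C_1$. By B.1 this changes each $\hat C_l$ by at most $2\xi$, so B.1–B.3 hold with $3\xi$ in place of $\xi$. The summary has $O(p^2+pkT/B)$ entries. For fixed $\varepsilon$ and $T\le pB/k$, this matches the quadratic order in Theorem 2.2, up to word length.

## 4 Conclusion and Future Work

Motion beyond 45° makes knowledge of the noise covariance unnecessary, and in the worst case less motion does not. Using the motion requires quadratic memory at any fixed small accuracy. We have not settled the case $\omega=1/2$ or the optimal power of $\varepsilon$ in the memory bound. We also do not know whether $\omega_1<1/2$ suffices for a polynomial-time algorithm when $k$ is large.

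## References

Abid, A., Zhang, M. J., Bagaria, V. K., and Zou, J. (2018). Exploring patterns enriched in a dataset with contrastive principal component analysis. *Nature Communications*, 9.

Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21.

Bienstock, D., Jeong, M., Shukla, A., and Yun, S.-Y. (2022). Robust streaming PCA. *NeurIPS*.

Bienstock, D., Shukla, A., and Yun, S. (2019). Non-stationary streaming PCA. Early version of arXiv:1902.03223.

Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*, 10.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.

Garg, S., Hastings, J., Pabbaraju, C., and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

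Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Narayanamurthy, P. and Vaswani, N. (2020). Fast robust subspace tracking via PCA in sparse data-dependent noise. arXiv:2006.08030.

Paulraj, A. and Kailath, T. (1986). Eigenstructure methods for direction of arrival estimation in the presence of unknown noise fields. *IEEE Trans. ASSP*, 34.

Pensia, A., Gupta, D., Verchand, K. A., Sharan, V., and Vedantam, A. (2026). Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

Pham, D.-T. and Cardoso, J.-F. (2001). Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Processing*, 49.

Saunderson, J., Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, 33.

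Shi, N. and Al Kontar, R. (2024). Personalized PCA: decoupling shared and unique features. *JMLR*, 25.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *GAFA*, 6.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, Z., Wang, Z., and Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.

Zhang, A. R., Cai, T. T., and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Annals of Statistics*, 50.

## A Appendix

### A.1 Preliminary Results

**Lemma A.1.** *Let $Y$ have $n\ge p$ independent centered Gaussian columns in $\mathbb R^p$, each with covariance at most $3I$. With probability at least $1-e^{-x}$,*

$$\|YY^\top-\mathbb EYY^\top\|\le C\big(\sqrt{n(p+x)}+p+x\big).$$

*In particular, $\mathbb E\|Y\|^4\le Cn^2$.*

This follows from Bernstein's inequality on a $1/4$-net of the sphere, as in the proof of Theorem 4.6.1 in Vershynin (2018).

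**Lemma A.2.** *Let $Y$ have density $e^{-U}$ on an open convex set, with $\nabla^2U\succeq aI$ and $a>0$. Let $M$ be any random variable with at most $2^b$ values, where $b\ge1$. If a vector-valued map $\Phi$ satisfies $|\Phi(Y)-\Phi(Y')|\le(\ell(Y)+\ell(Y'))|Y-Y'|$, then*

$$\mathbb E\big|\mathbb E[\Phi(Y)\mid M]-\mathbb E\Phi(Y)\big|^2\le \frac{Cb}{a}\big(\mathbb E\ell(Y)^4\big)^{1/2}.$$

**Proof.** Put $\iota(m)=\log(1/\mathbb P(M=m))$. The law of $Y$ given $M=m$ has relative entropy at most $\iota(m)$ with respect to the law of $Y$. The transport inequality for such densities states that $W_2^2\le(2/a)\,\mathrm{KL}$ (Talagrand (1996), Bobkov and Ledoux (2000)). Using an optimal coupling and Cauchy–Schwarz,

$$\big|\mathbb E[\Phi\mid M=m]-\mathbb E\Phi\big|^2\le\frac{4\iota(m)}a\big(\mathbb E[\ell^2\mid M=m]+\mathbb E\ell^2\big).$$

Since $\mathbb P(\iota(M)>b+x)\le e^{-x}$, we have $\mathbb E\iota(M)^2\le Cb^2$. Average over $m$ and apply Cauchy–Schwarz again. ∎

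**Lemma A.3.** *Let $L\succeq0$ have rank $k$ and $s_k(L)\ge\delta/2$, and let $E$ be symmetric with $\|E\|\le e$. If $Q$ projects onto the top $k$ eigenvectors of $L+E$, then $d(Q,L)\le4e/\delta$ and $\|Q^\perp LQ^\perp\|\le8e^2/\delta$.*

**Proof.** Weyl's inequality gives $\|Q^\perp(L+E)\|\le e$, so $\|Q^\perp L\|\le2e$. Both claims follow because the pseudoinverse satisfies $\|L^+\|\le2/\delta$. ∎

### A.2 Proof of Theorem 2.1(a)

Take $\Sigma=I$ and $L_t=\delta P_t$. All hypotheses begin with the same tour through $\lceil1/\omega\rceil$ mutually orthogonal subspaces. This takes at most $C_\omega\delta/\gamma$ steps and ensures $\omega_k\le\omega$ by (2). The subspace then rests.

The remainder follows Bienstock et al. (2022). Let $s=c_1\varepsilon$. In the last $n=\lceil s\delta/\gamma\rceil\le2s\delta/\gamma$ steps, one basis vector turns through an angle $s$ towards a unit vector $f$ orthogonal to the subspace. Let $f$ range over a $1/2$-separated set of size $e^{cp}$. The terminal subspaces are then $cs$-separated.

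Each hypothesis has relative entropy at most $n\delta^2s^2/2\le c_1^3p$ from the model without the final turn. For small $c_1$, Fano's inequality gives the claim. ∎

### A.3 Proof of Lemma 2.1

Let $M_0$ be the state at time $T-H$, and $M_j$ the state after segment $j$. Given $(K,g)$, the vectors $C_t^{-1}x_t$ are independent centered Gaussians with covariances $C_t^{-1}\preceq3I$. Hence the $N_t$ are conditionally independent and centered, and for any fixed vector $r$,

$$\mathbb E\big[|N_tr|^2\mid K,g\big]=\operatorname{tr}(C_t^{-1})\,r^\top C_t^{-1}r+|C_t^{-1}r|^2\le Cp|r|^2. \tag{6}$$

**Step 1: The remainder.** In segment $j$ we have $|\phi_t-\rho^{J-j}|\le Ch^2$, $\mathbb E|u_t|^2\le1$ and $\mathbb E|u_t-v_j|^2\le Ch^2$. Therefore

$$\sum_t\mathbb E|r_t|^2\le C\tau\sum_j\big(h^2\rho^{2(J-j)}+h^4\big)\le C\tau.$$

By (6), $\mathbb E|\sum_tN_tr_t|^2\le Cp\tau$. Cauchy–Schwarz proves claim 1.

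**Step 2: The future directions.** Let $\mathcal G=\sigma(K,g,M_0,\dots,M_J)$, and put

$$R_j=\mathbb E\Big[\sum_{t:\,j(t)=j}N_t\ \Big|\ \mathcal G\Big].$$

Since $y$ is $\mathcal G$-measurable, the expectation in claim 2 equals $\mathbb E\langle y,\sum_jR_jn_j\rangle$.

Given $(K,g,M_0)$, the segments are independent. Prescribing $M_1,\dots,M_J$ imposes a separate constraint on each segment. Thus $R_j$ is a function of $(K,g_1,\dots,g_j,M_{j-1},M_j)$, and it has mean zero given $(K,g,M_0,\dots,M_{j-1})$. It follows that the vectors $R_jn_j$ are orthogonal in $L^2$, and that $R_j$ is independent of $n_j$. Hence

$$\mathbb E\Big|\sum_jR_jn_j\Big|^2\le\frac1p\sum_j\mathbb E\|R_j\|_F^2.$$

Now condition on $(K,g,M_0,\dots,M_{j-1})$, and let $Y$ have the columns $C_t^{-1}x_t$ of segment $j$. Apply Lemma A.2 with $M=M_j$, $\Phi(Y)=YY^\top$, $\ell(Y)=\|Y\|$ and $a=1/3$. Since $\tau\ge p$, Lemma A.1 gives $\mathbb E\|R_j\|_F^2\le C\tau b$. This proves claim 2.

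**Step 3: The constant direction.** Let $W$ have the last $H$ noise vectors as its columns, and let $z$ collect the corresponding $z_t$. Put

$$\Xi=KWW^\top K-HK.$$

Given $(K,g,M_0)$ and the last $H$ observations, $w_t$ is Gaussian with mean $\Sigma C_t^{-1}x_t$ and covariance $\Sigma-\Sigma C_t^{-1}\Sigma$. The conditional mean of $\Xi$ is therefore $\sum_tN_t$.

Next, $y$ is a function of $(W,M_0,z,g)$, and $(z,g)$ is independent of $(K,W,M_0)$. These two facts give

$$\mathbb E\Big\langle y,\sum_tN_tv\Big\rangle=\mathbb E\langle y,\Xi v\rangle=\mathbb E\langle y,Rv\rangle,\qquad R=\mathbb E[\Xi\mid W,M_0].$$

Write $v=\rho^Jv_0+n_0$, and note that $n_0$ is centered and independent of $R$. The calculation in (6) gives $\mathbb E|\Xi v_0|^2\le CHp$. Thus

$$\mathbb E|Rv|^2\le Ch^4Hp+\frac1p\mathbb E\|R\|_F^2\le Cp\tau+\frac1p\mathbb E\|R\|_F^2.$$

Since $\tau\ge p$, claim 3 follows once we prove

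$$\mathbb E\|R\|_F^2\le C(Hb+p^3). \tag{7}$$

**Step 4: Proof of (7).** Write the density (3) as $e^{-V}$. All derivatives are taken on symmetric matrices with the Frobenius inner product. The density of $K$ given $W$ is proportional to

$$e^{-V(K)}(\det K)^{H/2}e^{-\operatorname{tr}(KWW^\top)/2}.$$

Since $V$ is convex and $K\prec3I$, its negative logarithm has Hessian at least $H/18$. The map $K\mapsto\Xi$ is $(6\|W\|^2+H)$-Lipschitz. Lemma A.2, applied conditionally on $W$, and Lemma A.1 give

$$\mathbb E\|R-\mathbb E[\Xi\mid W]\|_F^2\le CHb.$$

It remains to bound $\mathbb E[\Xi\mid W]$. The gradient of the log-likelihood is $\Lambda=(HK^{-1}-WW^\top)/2$, and $\Xi=-2K\Lambda K$. For symmetric $\Delta$, the field $K\mapsto K\Delta K$ has divergence $(p+1)\operatorname{tr}(\Delta K)$. The density vanishes on the boundary, so integration by parts gives

$$\mathbb E[\Xi\mid W]=2\,\mathbb E\big[(p+1)K-K(\nabla V)K\mid W\big].$$

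It therefore suffices to show that $\mathbb E\|\nabla V\|_F^2\le Cp^3$.

Let $F=(K-I)^{-1}$, $G=(3I-K)^{-1}$ and $Z=\operatorname{tr}(F^2+G^2)$. For $p\ge3$, the function $Ze^{-V}$ is bounded and $e^{-V}\nabla V$ vanishes on the boundary. We have $\nabla V=p(G-F)$ and $2FG=F+G$, so

$$p^2\big(Z-\sqrt{2pZ}\big)\le\|\nabla V\|_F^2\le p^2Z.$$

The Laplacian of $V$ equals

$$\frac p2\big((\operatorname{tr}F)^2+(\operatorname{tr}G)^2+Z\big)\le\frac34p^2Z.$$

By integration by parts, its mean equals $\mathbb E\|\nabla V\|_F^2$. Hence $\mathbb EZ/4\le\sqrt{2p\,\mathbb EZ}$, which gives $\mathbb EZ\le32p$. This proves (7). ∎

### A.4 Validity of the instance in Theorem 2.2

The bound $b\ge1$ forces $p\ge\varepsilon^{-3}$ and $J\le Cp^2$. Each $v_j$ is Gaussian with covariance at most $I/p$ and $\mathbb E|v_j|^2=1$. Except with probability $CJe^{-cp}$, we therefore have $3/4\le|v_j|\le2$ and $|g_j|\le2$ for all $j$.

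On that event $|v_j-v_{j-1}|\le4h$ and $1/2\le|u_t|\le2$. Consequently

$$\delta\le\|L_t\|\le16\delta,\qquad \|L_t-L_{t-1}\|\le64\delta h/\tau\le\gamma.$$

Let $m=\lceil4/\omega\rceil$, and consider the vectors $v_{i\lfloor J/m\rfloor}$ for $1\le i\le m$. Their inner products have variance $O(1/p)$. The means are one on the diagonal and at most $h^{1/m}$ off it. For $\varepsilon\le c_\omega$, their Gram matrix thus has norm at most two, except with probability $C_\omega/p$. Then (2) gives $\omega_k\le(16/9)(2/m)\le\omega$. Both exceptional probabilities tend to zero with $\varepsilon$.

For $k>1$, reserve $m(k-1)\le p/2$ coordinates and give them independent white noise. In these coordinates, let $k-1$ signal directions of strength $\delta$ follow a fixed tour that occupies mutually orthogonal subspaces at the $m$ times above. There is enough time, since $\tau\lfloor J/m\rfloor\ge2\delta/\gamma$ for small $\varepsilon$. Use the rank-one construction in the remaining coordinates. This changes $p$ and $\varepsilon$ by at most a factor of two, and the direct sum satisfies all the constraints.

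A rank-one algorithm can simulate the reserved coordinates with its coins. From the $k$-dimensional output it selects a unit vector orthogonal to the $k-1$ known terminal directions. The sine of the angle between this vector and $v$ is at most $d(\hat U,A_T)$. Projecting onto the unreserved coordinates and normalizing does not increase that angle; if the projection is zero, any unit vector will do. The rank-one bound therefore applies. ∎

### A.5 Proof of Lemma 3.1

Fix a time $t$ in block $l$. Put $G=I+L_t$ and $F=\hat C_l-\Sigma-L_t$. Within the block, $\|L_s-L_t\|\le4\delta\varepsilon$, so each $G^{-1/2}x_s$ has covariance at most $2I$. Lemma A.1 with $x=2p$ gives

$$\|G^{-1/2}FG^{-1/2}\|\le C\sqrt{p/B}+4\delta\varepsilon\le\xi.$$

By a union bound, this holds for all $t$ with probability at least $1-e^{-p}$. It implies

$$(1-\xi)L_t-\xi I\preceq\hat C_l-\Sigma\preceq(1+\xi)L_t+\xi I. \tag{8}$$

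Property B.2 follows at once. So does B.1, if we let $\tilde L_l$ be the part of $\hat C_l-\Sigma$ belonging to its top $k$ eigenvalues.

For B.3, take a unit vector $q$ with $\tilde L_lq=0$, so that $(L_t+F)q=E_lq$. By (8), $(1-\xi)q^\top L_tq\le2\xi$, and hence $|G^{1/2}q|\le2$. The vector $q'=L_t^+q$ satisfies $|q'|\le|P_tq|/\delta$ and $|G^{1/2}q'|\le\sqrt2\,|P_tq|/\delta$. Therefore

$$|P_tq|^2=q'^\top E_lq-q'^\top Fq\le(1+2\sqrt2)\,\frac{\xi}{\delta}\,|P_tq|.\qquad∎$$

### A.6 Proof of Theorem 3.1

Work on the event of Lemma 3.1. For any symmetric $S$, Lemma A.3 and B.3 show that the top $k$ eigenvectors $\hat U$ of $\hat C_{\rm last}-S$ satisfy

$$d(\hat U,A_T)\le\frac{4\|S-\Sigma\|+8\xi}{\delta}. \tag{9}$$

Call $S$ *admissible* if there are rank-$k$ projectors $Q_1,\dots,Q_T$ with $\omega_1(Q)\le\omega$ such that, for every block $l$ and every $t$ in it,

$$S\preceq\hat C_l+\xi I,\qquad Q_t^\perp(\hat C_l-S)Q_t^\perp\preceq\xi I.$$

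The estimator uses any admissible $S$, and its output is arbitrary if there is none. The constraints are semialgebraic, so the choice can be made measurably.

By B.1 and B.2, $\Sigma$ is admissible with the projectors $P_t$. Comparing the two sets of constraints gives

$$P_t^\perp(S-\Sigma)P_t^\perp\preceq2\xi I,\qquad Q_t^\perp(\Sigma-S)Q_t^\perp\preceq2\xi I.$$

One of $S-\Sigma$ and $\Sigma-S$ has norm equal to its largest eigenvalue. Lemma 3.2, applied with the corresponding family, gives $\|S-\Sigma\|\le2\xi/(1-2\omega)$. Now use (9). The exceptional event adds at most $e^{-p}\le1/T\le1/B\le\varepsilon$ to the risk. ∎

### A.7 Proof of Lemma 3.3 and Theorem 3.2

**Step 1: The trace inequality.** Write $D=D_+-D_-$ for the positive and negative parts. Since $\operatorname{tr}D\ge0$, we have $\|D\|\le\operatorname{tr}D_+$, and we may assume $D_+\ne0$. By the definition of $\omega_k$, some $Q=P_t^\perp$ satisfies $\operatorname{tr}(QD_+)\ge(1-\omega)\operatorname{tr}D_+$.

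Choose an orthonormal basis $f_i$ of the range of $D_+$ that diagonalizes the compression of $Q$ to that range. Let $x_i\in[0,1]$ be the eigenvalues. Since $\langle Qf_i,Qf_j\rangle=x_i\mathbf 1_{i=j}$, we can write

$$Qf_i=x_if_i+\sqrt{x_i(1-x_i)}\,f_i'.$$

Here the $f_i'$ with $0<x_i<1$ are orthonormal and orthogonal to the range of $D_+$, and we set the others to zero.

Put $a_i=f_i^\top D_+f_i$ and $a_i'=f_i'^\top D_-f_i'$. Testing the hypothesis on $Qf_i$ gives $x_i^2a_i\le x_i(1-x_i)a_i'+\nu$. Adding $x_i(1-x_i)a_i$ to both sides yields

$$x_ia_i\le\tfrac14(a_i+a_i')+\nu.$$

There are at most $k$ indices, so

$$(1-\omega)\operatorname{tr}D_+\le\sum_ix_ia_i\le\tfrac14(\operatorname{tr}D_++\operatorname{tr}D_-)+k\nu\le\tfrac12\operatorname{tr}D_++k\nu.$$

This proves Lemma 3.3.

**Step 2: Algorithm 1.** Let $\eta=1-2\omega$, and work on the event of Lemma 3.1. By B.1, the point $(\Sigma,(\tilde L_l))$ is feasible. An optimal solution therefore has $\operatorname{tr}X_l\le\operatorname{tr}\tilde L_l$ for some $l$.

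For that $l$, put $D=\tilde L_l-X_l$. This matrix has nonnegative trace and at most $k$ positive eigenvalues, and $\|S-\Sigma-D\|\le2\xi$. Feasibility and B.2 give $P_t^\perp(S-\Sigma)P_t^\perp\preceq2\xi I$ for every $t$. Lemma 3.3 with $\nu=4\xi$ now yields

$$\|S-\Sigma\|\le10k\xi/\eta.$$

The first claim follows from (9).

**Step 3: Refinement.** Given $S$, let $Q_l$ project onto the top $k$ eigenvectors of $\hat C_l-S$. Let $S'$ be a symmetric minimizer of

$$\max_l\|Q_l^\perp(\hat C_l-S')Q_l^\perp\|.$$

Put $e=\|S-\Sigma\|+\xi$ and $e'=\|S'-\Sigma\|+\xi$. Suppose $e\le11k\xi/\eta$, as holds after Step 2. The assumption on $k\varepsilon$ then gives $e\le\eta\delta/64$.

By Lemma A.3 and B.3, $\|Q_l-P_t\|\le8e/\delta$ for every $t$ in block $l$. Hence $\omega_1(Q)\le\omega+\eta/4$. By Lemma A.3 and B.1, the objective at $\Sigma$ is at most $\xi+8e^2/\delta$. It follows that

$$\|Q_l^\perp(S'-\Sigma)Q_l^\perp\|\le2(\xi+8e^2/\delta)\quad\text{for all }l.$$

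Lemma 3.2, applied to one of $\pm(S'-\Sigma)$, gives

$$e'\le\xi+\frac{4(\xi+8e^2/\delta)}\eta\le\frac{5\xi}\eta+\frac e2.$$

The supposition on $e$ is thus preserved. After $\lceil\log_2k\rceil$ rounds we have $e\le21\xi/\eta$, and (9) completes the proof. ∎
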